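# Optimal Algorithms for Learning the Vertex Covers of a Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Evans, Fellows, Clark and Wallis showed that the $k$-element vertex covers of a hidden graph can be learned by equivalence queries in $2^{k2^k}$ rounds, whatever the order of the graph. We show that the optimal number of rounds is exactly $\binom{k+2}{2}+1$, and that it is attained in polynomial time. We then determine how many of these rounds must be equivalence queries when $q$ membership queries are available. The answer is $\Theta(k+k^2/\log(2+q/k^2))$ for all $k$ and $q$. We find the exact value at both ends of this trade-off, and the leading constant whenever $q/k^2\to\infty$ and $\log q=o(k)$. If one-way functions exist, no polynomial-time algorithm can use membership queries to save even a constant fraction of the equivalence queries. The results extend to hitting sets in hypergraphs of any fixed rank.

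## 1 Introduction and Preliminaries

In Angluin's model of exact learning [Ang88], a Learner identifies a concept by putting questions to a Teacher. Following work on parameterized learning [DEF93], Evans, Fellows, Clark and Wallis studied concepts that are families of vertex sets in a hidden graph. They found that for vertex covers of a fixed size, the length of the interaction need not grow with the graph.

*Theorem 1.1* [EFCW94, Theorem 2.6]. Using equivalence queries only, $2^{k2^k}$ rounds suffice to learn the $k$-element vertex covers of a graph of any order.

We replace this bound by $\binom{k+2}{2}+1$ and prove that no Learner does better, even with membership queries and arbitrary hypotheses.

The two kinds of query are not equally demanding, however. An equivalence query obliges the Teacher to find a counterexample, while a membership query only asks for one set to be checked. Most of this paper therefore concerns the least number of counterexamples when $q$ membership queries are allowed, with $q$ independent of the order of the graph. For graphs the results are as follows. Logarithms are to base 2.

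| Membership queries | Counterexamples necessary and sufficient |
|---|---|
| $q=0$, or $q\le k^2/4-O(k^{3/2})$ | exactly $\binom{k+2}{2}-q$ |
| $q/k^2\to\infty$ and $\log q=o(k)$ | $(1+o(1))\,k^2/(2\log(q/k^2))$ |
| $q$ sufficiently large in terms of $k$ | exactly $k+1$ |
| any $q$ | $\Theta(k+k^2/\log(2+q/k^2))$ |
| any number, in polynomial time (assuming one-way functions) | $(1-o(1))\,k^2/2$ |

We know of no earlier improvement of Theorem 1.1. Later work on nearby questions uses other models. In [BGS23] a vertex set is hidden and the examples are graphs, and in [BGKMS18] the goal is to find one small hitting set by subset queries.

Several of our tools are established ones.

- The algorithm of Section 2 is the closure algorithm [Nat87, HSW90], which [EFCW94] already uses to obtain an $O(n^2)$ bound. Our analysis of it is a short application of the set-pair method [Bol65, Fra82, Kal84, Tuz85].
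- Bshouty, Goldman, Hancock and Matar [BGHM96] studied the saving of equivalence queries in general, and we borrow their idea of asking membership queries until every possible counterexample is very informative. Their general bound involves the logarithm of the number of concepts, which here is unbounded for fixed $k$. Lemma 3.1 is the new step that yields the right constant.
- Lemma 3.2 is a bounded search tree argument, of the kind used to bound the union of all small minimal covers [Dam06].
- The lower bounds use the conflict graphs of [Kar72, FGLSS96]. The use of signatures to disable membership queries is due to Angluin and Kharitonov [AK95].

We work with hypergraphs throughout. Fix $d\ge2$; graphs are the case $d=2$. Implied constants depend only on $d$. Let $k\ge1$, $n\ge k+d$ and $V=[n]=\{1,\dots,n\}$.

*Definition.* A *$d$-graph* $G$ is a family of $d$-subsets of $V$, called edges. A set *covers* $G$ if it meets every edge. A *$k$-cover* is a $k$-set that covers $G$.

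Since $n\ge k+d$, a $k$-set meets a set $f$ with $|f|<d$ if and only if it meets every $d$-set containing $f$. We may therefore use smaller edges as abbreviations.

The Teacher holds $G$, and the Learner knows $n$, $k$ and $d$. A *round* consists of one of the following.

(1) A *membership query* names a $k$-set, and the Teacher says whether it covers $G$.

(2) An *equivalence query* names a $d$-graph $H$. If $H$ and $G$ have the same $k$-covers, the interaction ends. Otherwise the Teacher chooses a *counterexample*, a $k$-set covering exactly one of them. It is *positive* if it covers $G$ and *negative* otherwise. In an *extended* equivalence query, the hypothesis may be any circuit that classifies $k$-sets.

The final, successful query counts as a round. Learners are deterministic, and all bounds are for the worst target and Teacher.

*Definition.* $E(k,q)$ is the least $m$ such that, for every $n$, some Learner always finishes with at most $q$ membership queries and at most $m$ counterexamples. Put
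$$D=\binom{k+d}{d},\qquad \lambda=\log(2+q/k^d).$$

*Theorem 1.2* The following hold whether or not extended equivalence queries are allowed.

(a) $E(k,0)=D$. There is a constant $c$ such that $E(k,q)=D-q$ whenever $q\le D/2-ck^{d-1/2}$.

(b) $E(k,q)=\Theta(k^{d-1}+k^d/\lambda)$ for all $k\ge 1$ and $q\ge 0$.

(c) If $\lambda\to\infty$ and $\lambda=o(k)$, then $E(k,q)=(1+o(1))\,k^d/(d!\,\lambda)$.

(d) If $q\ge(D+1)\binom{k(D+1)}{k}$, then
$$\binom{k+d-2}{d-1}+1\le E(k,q)\le\binom{k+d-1}{d-1}.$$
For $d=2$ both sides equal $k+1$.

We prove the upper bounds with ordinary equivalence queries and the lower bounds against extended ones. We will make repeated use of the skew form of Bollobás's theorem.

*Theorem 1.3* [Fra82, Kal84]. Let $(A_1,T_1),\dots,(A_m,T_m)$ be pairs of sets with $|A_i|\le a$, $|T_i|\le t$ and $A_i\cap T_i=\emptyset$. If $A_j\cap T_i\ne\emptyset$ whenever $i<j$, then $m\le\binom{a+t}{a}$.

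## 2 Learning Vertex Covers

A *positive example* is a positive counterexample or a set for which a membership query was answered "yes." At any moment, let $H$ consist of all $d$-sets that meet every positive example received so far. Thus $H$ only shrinks, and always $G\subseteq H$. For a $k$-set $S$ write
$$U(S)=\{e\in H: e\cap S=\emptyset\}.$$
Then
$$S\text{ covers }G\iff U(S)\cap G=\emptyset. \tag{1}$$
A positive example $S$ removes exactly $U(S)$ from $H$. When $S$ is a query or a counterexample, $U(S)$ refers to the moment before this update.

Call a Learner *cautious* if its hypothesis is always the current $H$, and it asks membership queries only about sets with $U(S)\ne\emptyset$.

*Lemma 2.1* A cautious Learner receives no negative counterexamples and at most $D$ positive examples.

*Proof.* The first assertion follows from $G\subseteq H$. Let $S_1,\dots,S_m$ be the positive examples in order. Each has $U(S_i)\neq\emptyset$ on arrival, so we may choose $e_i\in U(S_i)$. Then $e_i\cap S_i=\emptyset$. For $i<j$, the set $e_j$ is still in $H$ after $S_i$ has been received, so it meets $S_i$. Theorem 1.3 gives $m\le D$. □

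*Theorem 2.2* The $k$-covers of a $d$-graph can be learned by equivalence queries in $D+1$ rounds, in time polynomial in $n$ uniformly in $k$. For every $n\ge k+d$, every Learner needs $D+1$ rounds, even with extended equivalence and membership queries.

*Proof.* The Learner submits $H$ until it is accepted. Lemma 2.1 bounds the number of counterexamples by $D\le n^d$, and each update is a scan of at most $n^d$ edges.

For the lower bound, the Teacher fixes a set $W$ of $k+d$ vertices, which will contain all edges of $G$. Each of the $D$ possible edges is *present*, *absent* or *undecided*. Initially all are undecided.

- Given a membership query $S$, the Teacher looks for a $d$-subset of $W\setminus S$ that is not absent. If there is one, it is declared present and the answer is "no." Otherwise the answer is "yes."
- Given an equivalence query, the Teacher chooses an undecided $e$. The $k$-set $W\setminus e$ covers $G$ exactly when $e$ is absent. The Teacher declares $e$ present if the hypothesis accepts $W\setminus e$, and absent otherwise, and returns $W\setminus e$.

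These answers remain correct however the undecided sets are settled. Each round decides at most one set, so the Teacher can continue for $D$ rounds. □

In particular,
$$E(k,0)=D\quad\text{and}\quad E(k,q)\ge D-q. \tag{2}$$

Question (3) of [EFCW94] asks whether independent sets of size $k$ can also be learned in a number of rounds depending only on $k$. They cannot.

*Corollary 2.3* For $2\le k<n$, the optimal number of rounds for learning the $k$-element independent sets of a graph of order $n$ is $\binom{n-k+2}{2}+1$.

*Proof.* These sets are the complements of the $(n-k)$-covers. □

Theorem 2.2 also shows how far the phenomenon of Theorem 1.1 extends. Let $\Pi$ be a class of graphs that contains $K_1$ and is closed under isomorphism, induced subgraphs and disjoint unions. An *obstruction* is a graph outside $\Pi$ all of whose proper induced subgraphs are in $\Pi$.

*Corollary 2.4* Fix $k\ge1$. The $k$-sets $S$ with $G-S\in\Pi$ can be learned by extended equivalence and membership queries in a number of rounds independent of $n$ if and only if $\Pi$ has finitely many obstructions. If every obstruction has at most $d$ vertices, then $\binom{k+d}{d}+1$ extended equivalence queries suffice.

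*Proof.* We have $G-S\in\Pi$ exactly when $S$ meets every induced copy of an obstruction. So Theorem 2.2 gives the upper bound.

Conversely, let $F$ be an obstruction with $m$ vertices. Let $G$ consist of $k$ disjoint copies of $F$ and $m$ isolated vertices. The solutions are the sets with one vertex in each copy. The Teacher fixes $k-1$ copies. The $i$th vertex of the last copy is one of two vertices $a_i,b_i$, and the other is isolated.

The answer to a membership query depends on at most one of these $m$ choices. Any hypothesis can be refuted by settling one undecided choice, using $a_i$ together with one vertex of each fixed copy. Hence more than $m$ rounds are needed, and $m$ is unbounded if there are infinitely many obstructions. □

## 3 Trading Counterexamples for Membership Queries

All Learners in this section are cautious. Fix an integer $L\ge1$. At a given moment, call a $k$-set $S$ *light* if $1\le|U(S)|\le L$ and *heavy* if $|U(S)|>L$. A $d$-set is *exposed* if at some moment it belongs to $U(S)$ for some light $S$, whether or not $S$ is ever queried.

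By (1), the answer for a light set depends only on which exposed sets are edges of $G$. Our first lemma shows that for $L=o(k)$ this involves only $(1+o(1))D$ bits over the whole run.

*Lemma 3.1* At most $B=\binom{k+L-1+d}{d}$ sets are exposed in any run.

*Proof.* List them as $e_1,\dots,e_m$ in order of first exposure, breaking ties arbitrarily. Let $H_i$ be the value of $H$ when $e_i$ is first exposed, and let $S$ be a light set that exposes it. Form $T_i$ by adding to $S$ one vertex of $f\setminus e_i$ for each $f\in U(S)\setminus\{e_i\}$.

Then $|T_i|\le k+L-1$ and $T_i\cap e_i=\emptyset$, and $T_i$ meets every edge of $H_i$ other than $e_i$. If $j>i$, then $e_j\in H_j\subseteq H_i$ and $e_j\ne e_i$, so $e_j$ meets $T_i$. Theorem 1.3 applies. □

*Lemma 3.2* At most $k^d/L+dk^{d-1}$ positive examples are heavy on arrival.

*Proof.* Let $S_1,\dots,S_m$ be the positive examples in order. Build a tree of vertex sets with root $\emptyset$ as follows. If a node $A$ has $|A|<d$ and is disjoint from some $S_i$, label it with the least such $i$, and give it the $k$ children $A\cup\{v\}$ for $v\in S_i$. There are at most $1+k+\dots+k^{d-1}\le dk^{d-1}$ labelled nodes, and at most $k^d$ nodes of size $d$.

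Suppose that $j$ is not a label, and that $S_j$ removes $e$ from $H$. Any node $A\subsetneq e$ is disjoint from $S_j$, so it has a label $i<j$. Since $e$ meets $S_i$, some child of $A$ is contained in $e$. Descending from the root, we find that $e$ is itself a node.

Thus the examples whose indices are not labels remove at most $k^d$ edges in total. At most $k^d/L$ of them are heavy. □

*Theorem 3.3* For all integers $L,\ell\ge1$, the $k$-covers can be learned with at most $2^{\ell+1}B$ membership queries and at most
$$B/\ell+k^d/L+dk^{d-1}$$
counterexamples.

*Proof.* Besides $H$, the Learner keeps a family $\mathcal F$ of $d$-graphs on $V$, initially all of them. It updates $\mathcal F$ only on learning the status of a light set $S$. If $S$ covers $G$, it retains those $R\in\mathcal F$ with $R\cap U(S)=\emptyset$. Otherwise it retains those with $R\cap U(S)\ne\emptyset$. Heavy examples change $H$ but not $\mathcal F$, and members of $\mathcal F$ need not be contained in $H$.

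By (1), every $d$-graph that agrees with $G$ on the exposed sets stays in $\mathcal F$. By Lemma 3.1, $\mathcal F$ therefore always has at least a fraction $2^{-B}$ of its initial size.

The Learner repeats the following step.

- If there is a light $S$ such that at least a fraction $2^{-\ell}$ of the members of $\mathcal F$ are disjoint from $U(S)$, ask the membership query $S$.
- Otherwise ask the equivalence query $H$.

A membership query answered "no" multiplies $|\mathcal F|$ by at most $1-2^{-\ell}$, so there are at most $2^\ell B$ of these. By Lemma 2.1, at most $D\le B$ are answered "yes."

A light counterexample is positive and did not qualify as a membership query, so it multiplies $|\mathcal F|$ by less than $2^{-\ell}$. There are thus at most $B/\ell$ light counterexamples. Lemma 3.2 bounds the heavy ones. Every kind of unsuccessful round has now been bounded, so the Learner finishes. □

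*Corollary 3.4* The upper bounds in Theorem 1.2(b) and (c) hold.

*Proof.* Put $\ell=\lfloor\lambda\rfloor-d-2$. If $\ell<1$, then $\lambda=O(1)$ and Theorem 2.2 suffices. Otherwise $\ell=\Omega(\lambda)$ and $q\ge2k^d$. For any $L\le k$ we have $B\le(2k)^d$, and so
$$2^{\ell+1}B\le2^{\lambda-1}k^d=k^d+q/2\le q.$$
Theorem 3.3 with $L=k$ gives (b).

For (c), take $L=\lceil\sqrt{k\lambda}\,\rceil$. Then $L=o(k)$, so $B=(1+o(1))k^d/d!$. Also $\ell=(1-o(1))\lambda$, and both $k^d/L$ and $k^{d-1}$ are $o(k^d/\lambda)$. □

At the two ends of the trade-off we can be more precise.

*Theorem 3.5* There is a constant $c$ such that $E(k,q)\le\max\{D-q,\ D/2+ck^{d-1/2}\}$.

*Proof.* The Learner looks for a $k$-set $S$ with $U(S)=\{e\}$, where $e$ has not been tested before. If there is one and membership queries remain, it *tests* $e$ by asking about $S$. By (1), the answer tells whether $e\in G$. Otherwise the Learner submits $H$.

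We first show that there are at most $D$ rounds before the last. For each such round $i$, let $S_i$ be the set queried or returned, and choose $e_i\in U(S_i)$. Let $i<j$.

- If $S_i$ is positive, then $e_j$ meets $S_i$, as in Lemma 2.1.
- If $S_i$ is negative, then $e_i$ has been tested and lies in $G$. It is not tested again, and it meets every later counterexample, so $e_j\ne e_i$. At round $i$ the set $S_i$ met every edge of $H$ except $e_i$. Hence it meets $e_j$.

Theorem 1.3 gives the claimed bound. So a run that uses all $q$ membership queries has at most $D-q$ counterexamples.

Now consider a run that uses fewer. If a counterexample $S$ had $U(S)=\{e\}$, then $e$ would already have been tested. As $e$ is still in $H$, it would be an edge of $G$ missed by the cover $S$, which is impossible. Each light counterexample therefore removes at least two exposed sets from $H$. With $L=\lceil\sqrt k\,\rceil$, Lemmas 3.1 and 3.2 bound the number of counterexamples by
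$$B/2+k^d/L+dk^{d-1}=D/2+O(k^{d-1/2}).\qquad\square$$

Together with (2), this proves Theorem 1.2(a).

*Theorem 3.6* If $q\ge(D+1)\binom{k(D+1)}{k}$, then $E(k,q)\le\binom{k+d-1}{d-1}$.

*Proof.* The Learner works in passes. At the start of a pass, let $Y$ be the union of the positive examples, and choose $Z\supseteq Y$ with $\min\{n,|Y|+k\}$ vertices. The Learner queries the $k$-subsets of $Z$ that do not cover $H$. A "yes" ends the pass. If there is none, the pass ends with the equivalence query $H$. By Lemma 2.1 there are at most $D+1$ passes, and $|Z|\le k(D+1)$, so $q$ membership queries suffice.

*Claim:* If $S$ is a counterexample, then some $e\in U(S)$ is not contained in $Y$.

Suppose otherwise. Take a permutation $\pi$ of $V$ that fixes $Y$ pointwise and maps $S$ into $Z$. It fixes every earlier positive example, so it preserves $H$. Hence $U(\pi S)=\pi U(S)=U(S)\neq\emptyset$. By (1), $\pi S$ covers $G$. The pass would then have ended with a "yes," a contradiction.

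For each counterexample $S$, take $e$ as in the Claim and put $A=e\cap Y$. Then $|A|\le d-1$ and $A\cap S=\emptyset$. Every earlier counterexample lies in $Y$ and meets $e$, so it meets $A$. Apply Theorem 1.3 to the pairs $(A,S)$. □

## 4 Hiding Vertex Covers

We now take the side of the Teacher. Extended equivalence queries are allowed throughout this section.

*Theorem 4.1* For every $q$, $E(k,q)\ge\binom{k+d-2}{d-1}+1$.

*Proof.* The target has a core $W$ of $k+d-2$ vertices. For each $(d-1)$-set $A\subseteq W$ it has one edge $A\cup\{x_A\}$, where the $x_A$ are distinct vertices outside $W$.

The Teacher chooses $W$ and the $x_A$ gradually, always among *fresh* vertices: those not yet chosen and not in any earlier membership query or counterexample. For $n$ large in terms of $k$, $d$ and $q$, there are enough of these. Each membership query can then be answered correctly by treating all vertices still to be chosen as lying outside it.

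Suppose an equivalence query arrives before $W$ is chosen. The Teacher returns a set $S$ of $k$ fresh vertices. If the hypothesis accepts $S$, nothing is chosen, and $S$ will meet no edge. If the hypothesis rejects $S$, then $W$ is chosen to be $S$ together with $d-2$ further fresh vertices, and $S$ is a cover.

Suppose next that $W$ is chosen but some $x_A$ is not. The Teacher returns $S=(W\setminus A)\cup\{x\}$ with $x$ fresh. This $k$-set is a cover exactly when $x_A=x$. The Teacher sets $x_A=x$ if the hypothesis rejects $S$, and otherwise leaves $x_A$ unchosen.

In each case $S$ is a counterexample, and at most one of the $\binom{k+d-2}{d-1}+1$ choices has been made. □

To match the constant in Theorem 3.3, almost every $d$-subset of a set of about $k$ vertices must hide one bit. We arrange this by using $o(k)$ further vertices to control which bits a query can inspect.

Let $P=[r]\times[p]\times[b]$, where $p\le k$. The vertices with first coordinate $i$ form *group* $i$, and those with first two coordinates $(i,\beta)$ form a *block*. Consider a circuit $\Gamma$ of binary AND and OR gates and NOT gates. For each group $i$, its inputs include an *address* $\beta_i$, a positive integer coded by $\lceil\log k\rceil$ bits, and a *mask* $M_i\subseteq[b]$, coded by $b$ bits. There may be other inputs too. An input $z$ is *valid* if $\Gamma$ accepts it and $\beta_i\le p$ whenever $M_i\ne\emptyset$. A valid input *selects* the set
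$$P(z)=\{(i,\beta_i,t): i\in[r],\ t\in M_i\}.$$

*Lemma 4.2* Suppose that $\Gamma$ has at most $s$ nodes, counting inputs, that $r\ge d$, and that $k\ge rpb+3s$. Then there are a $d$-graph $G_0$ on at most $2k$ vertices, including those of $P$, and a bijection $z\mapsto S_z$ from the valid inputs to the $k$-covers of $G_0$, such that $P\setminus S_z=P(z)$. The $d$-graph, the bijection and its inverse are computable in polynomial time.

*Proof.* We form lists of vertices. Each vertex assigns values to some nodes of $\Gamma$.

(1) For each input node there is a list of two vertices, assigning it 0 and 1.

(2) For each gate there is a list with one vertex for each row of its truth table. The vertex assigns that row's values to the gate and its predecessors. For the output gate, only rows with value 1 are used.

(3) For each $(i,t)\in[r]\times[b]$ there is a list of $p+1$ vertices. For $\beta\in[p]$, the vertex $(i,\beta,t)$ of $P$ assigns the address $\beta$ to group $i$ and the value 1 to bit $t$ of $M_i$. The remaining vertex assigns 0 to that bit.

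Join two vertices if they give different values to some node. Each list is then a clique. Suppose there are $N$ vertices in $h$ lists. A vertex cover has at least $N-h$ vertices. Those with exactly $N-h$ are the complements of the conflict-free choices of one vertex from each list.

In such a choice, the lists (1) specify an input $z$. The lists (2) force its computation and require acceptance. The lists (3) require $z$ to be valid and force the chosen vertices of $P$ to be $P(z)$. Conversely, each valid input gives exactly one such choice.

Finally, $N-h\le rpb+3s\le k$. Add $k-(N-h)$ new vertices, each forming a one-element edge. The order is now $k+h$, where $d\le h\le rb+s\le k$. The small edges may thus be read as abbreviations, as in Section 1. □

*Theorem 4.3* If $\lambda\to\infty$ and $\lambda=o(k)$, then $E(k,q)\ge(1-o(1))\,k^d/(d!\,\lambda)$.

*Proof.* Let $b$ be the least even integer with $b\ge\lambda+3\log\lambda$, and let $r=\lfloor\sqrt{k/(b+\log k)}\rfloor$. Then $r\to\infty$.

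Let $\Gamma$ accept when exactly $d$ masks are nonempty, the first $d-1$ of them have one element, and the last has $b/2$ elements. The ones in a $b$-bit string can be counted with $O(b)$ gates, so $\Gamma$ can be built with $s=O(r(b+\log k))=o(k)$ nodes. Take $p=\lfloor(k-3s)/(rb)\rfloor$, so that $rpb=(1-o(1))k$. Let $G_0$ be given by Lemma 4.2.

A *lock* consists of vertices $v_1,\dots,v_{d-1}$ and a block $Q$, lying in $d$ groups with strictly increasing indices. The number of locks is
$$N_0=\binom rd(pb)^{d-1}p=(1-o(1))\frac{k^d}{d!\,\lambda}.$$
A *key* for this lock is a subset of $Q$ of size $b/2$. Each lock has $K=\binom b{b/2}\ge2^b/(b+1)$ keys. The target $G$ is formed from $G_0$ by choosing a *correct* key $X$ for each lock and adding the edges
$$\{v_1,\dots,v_{d-1},u\},\qquad u\in Q\setminus X.$$

A valid input $z$ selects a set $\{v_1,\dots,v_{d-1}\}\cup X'$, and so names a lock and one of its keys $X'$. Every such pair is named by some valid input. An added edge has its vertices in $d$ different groups, and it determines the lock for which it was added. So an added edge contained in $P(z)$ must belong to the lock named by $z$. Consequently $S_z$ covers $G$ if and only if $X'\subseteq X$, that is, $X'=X$. No $k$-set other than the sets $S_z$ covers $G$.

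The Teacher keeps a nonempty set of possible keys for each lock, initially all $K$.

- A membership query that is not of the form $S_z$ is answered "no." If the query is $S_z$ and names the only remaining key of its lock, the answer is "yes." Otherwise the answer is "no," and the named key is discarded if it was still possible.
- Given an equivalence query, the Teacher chooses a lock with at least two remaining keys, and returns a set $S_z$ naming one of them. If the hypothesis accepts $S_z$, that key is discarded. Otherwise all the other keys of the lock are discarded.

Every choice of remaining keys is consistent with these answers. The Learner cannot finish until each lock has just one key left. Each query affects at most one lock, and a lock affected by no counterexample requires $K-1$ membership queries. Hence there are at least $N_0-q/(K-1)$ counterexamples.

Since $q\le2^\lambda k^d$ and $K\ge2^\lambda\lambda^3/(b+1)$, we have $q/(K-1)=O(k^d/\lambda^2)=o(N_0)$. □

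*Proof of Theorem 1.2.* Part (a) was proved in Section 3. Part (c) follows from Corollary 3.4 and Theorem 4.3, and part (d) from Theorems 3.6 and 4.1. It remains to prove the lower bound in (b).

Theorem 4.1 gives $E(k,q)=\Omega(k^{d-1})$ for all $k$ and $q$. There is also a constant $C\ge1$ such that $E(k,q)\ge k^d/(2\,d!\,\lambda)$ whenever $C\le\lambda\le k/C$, since otherwise a sequence of exceptions would contradict Theorem 4.3. If $\lambda>k/C$, then $k^d/\lambda=O(k^{d-1})$. So the bound holds whenever $\lambda\ge C$.

If $\lambda<C$, increase $q$ to $\lceil2^Ck^d\rceil$. This cannot increase $E(k,q)$, and the case just proved gives $E(k,q)=\Omega(k^d)$. □

With $k^{d+1}$ membership queries, the Learner of Theorem 3.3 needs only $O(k^d/\log k)$ counterexamples. That Learner is not efficient, and our last theorem gives the reason.

We use Rompel's theorem [Rom90]. If one-way functions exist, then there is a polynomial-time signature scheme, with deterministic verification that accepts all honestly made signatures, having the following property. A probabilistic polynomial-time adversary, given the public key and signatures of adaptively chosen messages, has only negligible probability of producing a valid signature of any other message.

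*Theorem 4.4* Assume that one-way functions exist. Let $\mathcal A$ be an algorithm that, given $n$ and $k$, learns $k$-covers by extended equivalence and membership queries, in time polynomial in $n$ uniformly in $k$. Then, as $k\to\infty$, $\mathcal A$ can be forced to receive $(1-o(1))k^d/d!$ counterexamples on targets of order at most $2k$.

*Proof.* Take $b=1$, $r=\lceil\log k\rceil$, $s=\lceil\sqrt k\,\rceil$ and $p=\lfloor(k-3s)/r\rfloor$. A *message* is a $d$-subset of $P$ with its vertices in different groups, coded in $O(\log k)$ bits. There are $\binom rdp^d=(1-o(1))k^d/d!$ messages.

Use the signature scheme with security parameter $\kappa=\lfloor k^{1/a}\rfloor$, where $a$ is a positive integer. Given a public key, let $\Gamma$ have extra inputs for a signature. It accepts when exactly $d$ masks are nonempty and the extra inputs are a valid signature of the selected message. Its size is polynomial in $\kappa$ and $\log k$. We can thus fix $a$ so that $\Gamma$ has at most $s$ nodes for all large $k$.

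Let $G_0$ be given by Lemma 4.2. The target will be $G_0$ together with some messages as additional edges. Its $k$-covers are the sets $S_z$ for which the message $P(z)$ is not added.

An adversary with the public key and a signing oracle can act as Teacher to $\mathcal A$. Initially all messages are undecided.

- Given an equivalence query, it chooses an undecided message $e$ and obtains its signature. It forms a valid input $z$ with $P(z)=e$. It decides to add $e$ if the hypothesis accepts $S_z$, and to omit $e$ otherwise. It returns $S_z$.
- Given a membership query that does not cover $G_0$, it answers "no." Given a query $S_z$, it recovers $z$. If $P(z)$ is decided, it answers accordingly. If not, then $z$ contains a valid signature of a message never sent to the oracle, and the adversary stops with this forgery.

The simulation also stops when all messages are decided. The answers are always consistent with some target, so the time bound for $\mathcal A$ applies. The simulation therefore takes time polynomial in $\kappa$.

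Suppose that for infinitely many $k$ the simulation always ends in a forgery. Given $\kappa$, the adversary can choose $k$ at random among the polynomially many values with $\lfloor k^{1/a}\rfloor=\kappa$. It then forges with inverse polynomial probability for infinitely many $\kappa$, a contradiction.

So for every large $k$, some execution decides all the messages. In that execution $\mathcal A$ receives one counterexample for each message. □

## 5 Summary and Open Problems

Learning the $k$-element vertex covers of a graph takes exactly $\binom{k+2}{2}+1$ rounds, and the closure algorithm achieves this. Membership queries cannot shorten the interaction. A number of them independent of $n$ can reduce the number of counterexamples to $k+1$ and no further, at the rate given by Theorem 1.2. If one-way functions exist, the closure algorithm also receives asymptotically the fewest counterexamples of any polynomial-time Learner. The following questions remain.

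(1) For a constant $x>1/2$, does $E(k,\lfloor xD\rfloor)/D$ converge as $k\to\infty$, and to what? For $x<1/2$ the limit is $1-x$.

(2) For graphs, how many membership queries are needed to reach exactly $k+1$ counterexamples? Theorem 3.6 uses $2^{O(k\log k)}$, and Theorem 1.2(b) shows that $2^{\Omega(k)}$ are necessary.

(3) For $d\ge3$, the bounds in Theorem 1.2(d) agree asymptotically but not exactly. What is the exact value?

(4) For which classes $\Pi$ with finitely many obstructions can the deletion sets of Corollary 2.4 be learned in a number of rounds independent of $n$ using only graphs as hypotheses?
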